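# One-Shot Feature Learning Forces Extractable Noise Memorization on Gaussian Patch Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Yun showed that CutMix learns rare features by fitting all training patches evenly, including those that are pure noise. We ask whether another method could learn the rarest features and leave the noise out. We study a Gaussian feature-noise model in which $N$ features each occur in a single training image, and the signal-to-noise ratio is a constant $\theta>1$ times the threshold for learning from one occurrence. For patch dimension $d\ge N$ and arbitrary labels, including binary ones, we give a polynomial-time attack that works against **every** learner. It sees only predicted labels and outputs polynomially many candidate patches. If the learner beats the best constant predictor by $\Delta$ on these features, the candidates approximate an expected fraction $\Delta-\varepsilon$ of the noise patches in the corresponding images, with squared error at most $1-1/\theta+\varepsilon$ per unit-variance pixel. Neither the fraction nor the error can be improved, even with unlimited computation and full access to the model. Near the threshold, the reconstruction is almost exact.

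## 1 Introduction

Feature learning theory usually describes training as a competition. A network can fit an image through a label-dependent feature or by memorizing a label-independent noise patch, and only the first helps on new data. On this account, a good training method suppresses noise memorization.

The analysis of Oh and Yun (2024) complicates the picture. In their model, Cutout (DeVries and Taylor, 2017) learns rarer features than vanilla training, and CutMix (Yun et al., 2019) learns the rarest. Yet at the CutMix optimum, every noise patch contributes as much to the output as the feature does. The best of the three methods memorizes noise most thoroughly. *Is this a side effect of CutMix, or a price that every learner of sufficiently rare features must pay?*

We answer this question for noisy features that occur once. With only one occurrence, a learner cannot tell which patch of the image will recur, so it must prepare for all of them. We prove that doing so exposes the patches themselves: they can be computed from the model's predictions. The result makes no assumption on the architecture, loss, augmentation or optimizer. It holds even if the learner knows the attack and is designed to defeat it.

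### 1.1 Our Contributions

All results concern the Gaussian model of Section 2, with a fixed normalized signal-to-noise ratio $\theta>1$.

- **Even response.** On images whose feature occurs once, every learner responds to noise patches as it does to feature patches, in expectation (Proposition 3.1).
- **Efficient extraction.** For $d\ge N$, any accuracy above the trivial baseline allows a corresponding fraction of noise patches to be reconstructed in polynomial time, as members of a polynomial-size list (Theorem 3.2). A polylogarithmic number of random pixels then selects a good candidate (Corollary 3.5).
- **Short lists.** If the $N$ features have distinct labels, $d=\omega(\log N)$ suffices, and $N^{\theta-1+\varepsilon}$ candidates per label are enough (Theorem 3.3).
- **Optimality.** The recovered fraction, the error $1-1/\theta$, and the exponent $\theta-1$ for distinct labels are best possible (Theorem 3.4).

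### 1.2 Related Works

**Feature Learning and Data Augmentation.** Feature-noise models (Allen-Zhu and Li, 2023) have been used to study benign overfitting (Kou et al., 2023) and augmentation (Shen et al., 2022; Zou et al., 2023; Oh and Yun, 2024; Li et al., 2025). These works follow particular algorithms on particular networks. They do not address whether the noise memorization they find can be avoided.

**Necessity of Memorization.** Feldman (2020) showed that long-tailed data can require memorizing labels. The closest work to ours is Brown et al. (2021), who exhibit tasks on which every nearly optimal model has mutual information $\Omega(nd)$ with its training set, even given the task. Feldman et al. (2025) quantify how this requirement decreases with more examples. Such bounds do not provide a way to read the information, and the attacks in Brown et al. are experiments on specific models. Attias et al. (2024) give a membership test against all accurate learners for certain convex problems, but that test must be handed the candidate example.

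**Reconstruction Attacks.** Model inversion was demonstrated by Fredrikson et al. (2015). Later attacks use the parameters of a particular kind of model (Haim et al., 2022; Loo et al., 2024) or knowledge of all other training examples (Balle et al., 2022). Dinur and Nissim (2003) proved that sufficiently accurate answers to counting queries permit reconstruction, whatever mechanism produces them. Our result has that character, with test accuracy as the only requirement. We know of no earlier efficient reconstruction of training inputs that holds against all accurate classifiers.

**Techniques.** Lemma A.1 is an algorithmic form of a known identity for the Föllmer drift (Föllmer, 1985; Lehec, 2013), related to mismatched estimation (Verdú, 2010). Diakonikolas et al. (2024) use queries to estimate gradient covariance matrices, and De et al. (2019) use polynomial interpolation of noise operators. We combine these tools into a list-decoding algorithm in the spirit of Goldreich and Levin (1989).

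## 2 Problem Setting

Throughout, $g$ denotes a fresh standard Gaussian vector in $\mathbb R^d$, and logarithms are natural.

### 2.1 Data Distribution

**Definition 2.1 (Gaussian Feature-Noise Patch Data).** Fix $P\ge2$, $\rho\in(0,1)$, a finite label set $\mathcal Y$, and a label in $\mathcal Y$ for each $k\in[K]$. Draw hidden features $v_1,\dots,v_K$ independently from $\mathcal N(0,I_d)$. An image $X=(x^{(1)},\dots,x^{(P)})$ with feature $k$ receives the label of $k$ and is generated as follows.

- **Feature Patch:** Choose $p^*\in[P]$ uniformly and set $x^{(p^*)}=\sqrt\rho\,v_k+\sqrt{1-\rho}\,g$.
- **Noise Patches:** Draw the other $P-1$ patches independently from $\mathcal N(0,I_d)$.

A *design* is any sequence $k_1,\dots,k_n\in[K]$. Given the features, the training images $(X_i,y_i)$ are generated independently with features $k_i$. Image $i$ is a *singleton* if $k_i$ appears once in the design. We number the singletons $1,\dots,N$. Sampling from a long-tailed distribution is covered by conditioning on the design.

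**Comparison to Previous Work.** Oh and Yun use noiseless features that occur many times. Our features are noisy, all patches have the same marginal law, and we study single occurrences. Our theorems therefore concern a different regime from theirs. With one patch and distinct labels, the model would be a Gaussian analogue of the cluster labeling task of Brown et al. (2021).

### 2.2 Learners

A *learner* is any measurable, possibly randomized map from the training set to a classifier $\mathcal M$. It may know the design and use unlimited computation. The classifier may be randomized but keeps no state between queries. Define

$$
\mathrm{Acc}=\frac1N\sum_{i\le N}\mathbb P\big[\mathcal M(X_i')=y_i\big],
\qquad
\mathrm{Base}=\max_{y\in\mathcal Y}\frac{|\{i\le N:y_i=y\}|}{N},
$$

where $X_i'$ is a fresh image with feature $k_i$, and the probability is over all randomness. Thus $\mathrm{Base}$ is the accuracy of the best constant classifier on singleton features.

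### 2.3 Attacks

An *attack* knows $N,d,P,\rho,\mathcal Y$. It submits images to $\mathcal M$ and observes predicted labels. It receives no training or test images. For each label $y$ it outputs a list $\mathcal L_y\subset\mathbb R^d$.

A patch $x$ of singleton $i$ is *$D$-recovered* if some $\hat x\in\mathcal L_{y_i}$ satisfies
$$\|\hat x-x\|^2\le Dd.$$
Let $\mathrm{Rec}(D)$ be the expected fraction of the $N(P-1)$ noise patches of singletons that are $D$-recovered. For fixed $D<1$, lists of size $e^{o(d)}$ chosen independently of the data have $\mathrm{Rec}(D)=o(1)$.

Running times are in the real-arithmetic model, with Gaussian sampling and symmetric eigendecomposition available.

### 2.4 Assumptions on the Problem Parameters

We let $N\to\infty$ with $P$ fixed, write $L=\log N$, and assume

$$
d=\omega(L),\qquad \frac{\rho^2d}{2L}\to\theta\in(1,\infty). \tag{1}
$$

The quantity $\rho^2d$ corresponds to the ratio $\|\text{signal}\|^4/(\sigma^4d)$ familiar from benign overfitting. For $d\ge N$, the value $\theta=1$ is the threshold for one-shot learning. Above it, accuracy $1-o(1)$ is attainable (Theorem 3.4). Below it, no learner beats $\mathrm{Base}+o(1)$ (Remark B.4).

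Constants, including exponents of polynomials, may depend on $P$, $\theta$ and the tolerance $\varepsilon$. They never depend on the learner.

## 3 Main Results

For $x\in\mathbb R^d$, let $\mathrm{Paste}(x)$ be an image with $\rho x+\sqrt{1-\rho^2}\,g$ at a uniform position and fresh noise patches elsewhere. We begin with a counterpart of the even outputs of CutMix.

**Proposition 3.1 (Even Response).** For every learner and singleton $i$, the probability that $\mathcal M(\mathrm{Paste}(x))=y_i$ is the same whether $x$ is the feature patch of $X_i$ or a uniformly chosen noise patch of $X_i$. Both equal the test accuracy on feature $k_i$.

This follows from symmetry, and it concerns a patch that we already hold. Our main theorem finds the patches without that knowledge.

**Theorem 3.2 (Extraction from Every Learner).** Assume (1) and $d\ge N$, and fix $\varepsilon\in(0,1)$. There is an attack with the following properties for all large $N$.

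- **(Efficient):** It runs in time $\mathrm{poly}(N,d,|\mathcal Y|)$, and each list has size $N^{O(1)}$.
- **(Recovers noise patches):** For every design and learner,
$$
\mathrm{Rec}\Big(1-\frac1\theta+\varepsilon\Big)\ \ge\ \mathrm{Acc}-\mathrm{Base}-\varepsilon .
$$

The same guarantee holds for feature patches. For example, take balanced binary labels, $\theta=1.05$, and an almost perfectly accurate learner. The attack recovers nearly half of the singleton noise patches, with error below $5\%$ of the pixel variance. Encrypting or obfuscating the parameters has no effect, since only predictions are used.

When each rare feature has its own label, we obtain explicit list sizes in much lower dimension.

**Theorem 3.3 (Distinct Labels).** Assume (1), suppose $y_1,\dots,y_N$ are distinct, and fix $\varepsilon\in(0,1)$. There is a $\mathrm{poly}(N,d,|\mathcal Y|)$-time attack with the following properties for all large $N$.

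- **(Short lists):** Each list has size at most $N^{\theta-1+\varepsilon}$.
- **(Recovers noise patches):** For every learner, $\mathrm{Rec}(1-1/\theta+\varepsilon)\ge\mathrm{Acc}-\varepsilon$.

The next theorem shows that these guarantees are tight.

**Theorem 3.4 (Optimality).** Assume (1) and fix $0<\varepsilon<1-1/\theta$. Attacks may now inspect the entire model and use unlimited computation.

- **(Error and fraction):** Let $y_0$ be a most frequent singleton label, and let $T$ be any set of singletons with other labels. Some learner has $\mathrm{Acc}\ge\mathrm{Base}+|T|/N-o(1)$ and the following protection. Against any attack with lists of size $e^{o(d)}$, with probability $1-o(1)$, no singleton patch is $(1-1/\theta-\varepsilon)$-recovered, and no patch of a singleton outside $T$ is $(1-\varepsilon)$-recovered.
- **(List size):** If the singleton labels are distinct, some learner has $\mathrm{Acc}=1-o(1)$, while every attack with lists of size at most $N^{\theta-1-\varepsilon}$ has $\mathrm{Rec}(D)=o(1)$ for each fixed $D<1$.

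**Corollary 3.5.** Under the assumptions of Theorem 3.2, the following hold for all large $N$.

1. **(Completion from a fragment):** Choose a singleton noise patch uniformly. Given its image's label and its values at $\lceil\log^4d\rceil$ independent uniform coordinates, a polynomial-time attack outputs a *single* vector within squared distance $(1-1/\theta+\varepsilon)d$ of the patch, with probability at least $\mathrm{Acc}-\mathrm{Base}-\varepsilon$.
2. **(Sharp information bound):** The collection $\Xi$ of singleton noise patches satisfies
$$
I(\mathcal M;\Xi)\ge\big(\mathrm{Acc}-\mathrm{Base}-o(1)\big)\,N(P-1)\,\frac d2\log\frac{\theta}{\theta-1},
$$
and the constant $\frac12\log\frac\theta{\theta-1}$ cannot be increased.
3. **(Ordinary test accuracy):** Let $K=n\le d$, give half of the features each binary label, and draw training and test features independently and uniformly. Every learner whose expected test accuracy is within $\eta$ of optimal has $\mathrm{Rec}(1-1/\theta+\varepsilon)\ge\frac12-e\eta-\varepsilon$.

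## 4 Overview of Analysis

Pasting a vector into a fresh background turns the classifier into a function $f:\mathbb R^d\to[0,1]$ for each label. Put $F(m)=\mathbb Ef(m+g)$. Accuracy forces $F(\mu)-F(0)$ to be a positive constant for many rescaled training patches $\mu$, where $\|\mu\|^2\approx2\theta L$. We must find these vectors. The difficulty is that accuracy constrains $f$ only on a set of vanishing Gaussian measure. Everywhere else, the learner can plant misleading structure.

### 4.1 Distinct Labels

Most labels now have $F(0)\le N^{-1+o(1)}$. Along a Brownian path with drift $\mu$ that ends at an accepted point, the conditional acceptance probability must rise from about $1/N$ to nearly constant order. By Itô's formula, this requires its logarithmic gradient to point toward $\mu$. The time average $w$ of that gradient satisfies, approximately,
$$\|\mu-w\|^2\le\|\mu\|^2-2L.$$
This is the source of the error $1-1/\theta$. Queries estimate the gradient, and random sampling finds a suitable path in polynomially many trials.

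### 4.2 Arbitrary Labels

With binary labels, $F(0)$ can be $1/2$, and the preceding argument gains only a constant in place of $2L$. We recover the full gain in three steps.

- **Step 1: Remove influential directions.** Outside a subspace of dimension $o(N)$, the function $F$ is almost constant on a ball of radius nearly $\sqrt{2L}$. Most training patches are almost orthogonal to that subspace.
- **Step 2: Create a rare event.** Along a segment from inside this ball to $\mu$, the function $F$ first stays flat and then changes. A polynomial of low degree cannot do this. We cancel the low Hermite degrees of $f$ and damp the rest. The result is tiny on typical inputs but still detects $\mu$, so the Brownian argument gains a constant multiple of $L$.
- **Step 3: Iterate.** Step 2 can be repeated while the estimate remains inside the flat ball. A constant number of rounds reaches its boundary, which gives the optimal error.

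**Practical Insights.** In this model, privacy of backgrounds cannot be obtained by changing the augmentation or hiding the weights. A learner can blur stored patches to the extent that $\theta$ permits, surround them with decoys, or give up some rare features. Theorem 3.4 uses exactly these three defenses.

## 5 Conclusion

For noisy features seen once in Gaussian patch data, the even treatment of features and noise found in CutMix is shared by every accurate learner. The memorized noise can be extracted efficiently, and we have determined how much of it must be exposed.

**Limitation and Future Work.** We assume Gaussian patches, exchangeability of feature and noise patches within a singleton, and constant $\theta$. Without a fragment, the attack returns a list, which Theorem 3.4 shows is unavoidable in general. The polynomial in Theorem 3.2 has a large degree, so we do not propose it as a practical attack. Removing $d\ge N$ for binary labels and treating features seen several times remain open.

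## Appendix A: Proof Preliminaries

All lemmas are stated for sufficiently large $N$. "Polynomial" means $(Nd)^{O(1)}$.

### A.1 Symmetry and Proof of Proposition 3.1

The feature of a singleton occurs in no other training image. Hence, given the feature positions, the $NP$ singleton patches are independent standard Gaussians, independent of the rest of the training set. This law does not depend on the positions. So the singleton positions $p_i^*$ are uniform and independent of the training set, the model, and the output of any attack.

Given the training set and $p_i^*$, the feature patch of $X_i'$ has law $\mathcal N(\rho x_i^{(p_i^*)},(1-\rho^2)I)$. Thus $X_i'$ has the law of $\mathrm{Paste}(x_i^{(p_i^*)})$. A uniformly chosen position other than $p_i^*$ is also uniform and independent of the training set and model. This proves the proposition. ∎

The same independence shows that $\mathrm{Rec}(D)$ equals the expected recovered fraction among *all* $NP$ singleton patches, and also among feature patches. We work with all patches below.

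For $z\in\mathbb R^d$, put $\sqrt{1-\rho^2}\,z$ at a uniform position in a fresh noise image. Let $f_y(z)$ be the probability, given $\mathcal M$, that this image is labeled $y$. One query gives a Bernoulli variable with mean $f_y(z)$. Define

$$
F_y(m)=\mathbb Ef_y(m+g),\qquad \gamma=\frac{\rho}{\sqrt{1-\rho^2}},\qquad \mu_{i,p}=\gamma x_i^{(p)}.
$$

Since $\sum_yF_y(0)=1$, we obtain

$$
\mathbb E\Big[\frac1{NP}\sum_{i,p}F_{y_i}(\mu_{i,p})\Big]=\mathrm{Acc},
\qquad
\frac1N\sum_iF_{y_i}(0)\le\mathrm{Base}. \tag{2}
$$

By (1), $\gamma^2=(2\theta+o(1))L/d$. Chi-square concentration and $d=\omega(L)$ show that, with probability $1-o(1)$, uniformly over singleton patches,

$$
\|x_i^{(p)}\|^2=(1+o(1))d,\qquad \|\mu_{i,p}\|^2=(2\theta+o(1))L. \tag{3}
$$

### A.2 Gaussian Inequalities

For bounded measurable $f$ and $\sigma>0$, differentiating the Gaussian density gives
$$\nabla_x\mathbb Ef(x+\sigma g)=\sigma^{-1}\mathbb E[f(x+\sigma g)g].$$
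If $0\le f\le1$, Cauchy–Schwarz in each direction yields

$$
\|\nabla_x\mathbb Ef(x+\sigma g)\|^2\le\sigma^{-2}\,\mathbb Ef(x+\sigma g). \tag{4}
$$

In particular, each $F_y$ is $1$-Lipschitz.

For $\psi\ge0$ and $p>1$, Hölder's inequality applied to the likelihood ratio gives

$$
\mathbb E\psi(\mu+g)\le\big(\mathbb E\psi(g)^p\big)^{1/p}\exp\Big(\frac{\|\mu\|^2}{2(p-1)}\Big). \tag{5}
$$

Suppose a randomized procedure succeeds with probability at least $q$ on input $z\sim\mathcal N(\mu,I)$. Take $\psi(z)$ to be its conditional success probability, so that $\psi^p\le\psi$. On input $z\sim\mathcal N(0,I)$, it then succeeds with probability at least

$$
q^p\exp\Big(-\frac{p\|\mu\|^2}{2(p-1)}\Big). \tag{6}
$$

### A.3 Turning a Test into a Denoiser

**Lemma A.1.** Fix $A,C>0$ and $\lambda\in(0,1)$. Let $h:\mathbb R^d\to[N^{-C},N^C]$ be measurable. Suppose that for any $x$ we can sample a variable with mean $h(x)$ and absolute value at most $N^C$. There is a polynomial-time randomized map $z\mapsto w$ with the following property. For every $\|\mu\|^2\le AL$ and $s>0$, if $z\sim\mathcal N(\mu,I)$, then with probability at least $1-e^{-\lambda s}-N^{-C}$,

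$$
\|\mu-w\|^2\le\|\mu\|^2-2(1-\lambda)\Big(\log\frac{h(z)}{\mathbb Eh(g)}-s\Big)+1. \tag{7}
$$

*Proof.* Write $z=Z_1$, where $Z_t=t\mu+W_t$ and $W$ is a standard Brownian motion. Given $z$, the path $Z$ is a Brownian bridge, so it can be sampled without knowing $\mu$. For $t<1$, define

$$
H(t,x)=\mathbb Eh(x+\sqrt{1-t}\,g),\qquad V_t=\nabla_x\log H(t,Z_t).
$$

The function $H$ is smooth and positive, and $\partial_tH+\frac12\Delta H=0$. Itô's formula gives

$$
d\log H(t,Z_t)=\langle V_t,dW_t\rangle+\Big(\langle V_t,\mu\rangle-\tfrac12\|V_t\|^2\Big)dt.
$$

Apply the maximal inequality to the nonnegative supermartingale $\exp(\lambda\int\langle V,dW\rangle-\frac{\lambda^2}2\int\|V\|^2)$. With probability at least $1-e^{-\lambda s}$, for all $\tau<1$,
$$\int_0^\tau\langle V_t,dW_t\rangle\le\frac\lambda2\int_0^\tau\|V_t\|^2dt+s.$$
On this event,

$$
\int_0^\tau\big(\|\mu\|^2-\|\mu-(1-\lambda)V_t\|^2\big)dt
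\ge2(1-\lambda)\Big(\log\frac{H(\tau,Z_\tau)}{\mathbb Eh(g)}-s\Big).
$$

As $\tau\uparrow1$, we have $H(\tau,Z_\tau)\to h(z)$ almost surely. For $\mu=0$ this is martingale convergence. For other $\mu$ it follows because the path laws are equivalent.

Let $\bar V_t$ be the projection of $(1-\lambda)V_t$ onto the ball of radius $\sqrt{AL}$ about the origin. This does not increase the distance to $\mu$. By Jensen's inequality, $w^\circ=\int_0^1\bar V_t\,dt$ satisfies (7) without the final $+1$.

It remains to approximate $w^\circ$. Sample $J$ independent uniform times and the bridge at those times. At each time, estimate $H$ and
$$\nabla H=(1-t)^{-1/2}\,\mathbb E[h(x+\sqrt{1-t}\,g)g]$$
by sample means. Form the corresponding estimates of $\bar V_t$, and let $w$ be their average.

Sampling the times contributes mean squared error at most $AL/J$. With probability at least $1-N^{-C}/3$, all sampled times satisfy $1-t\ge1/(3JN^C)$. The estimators then have polynomial variance, and the denominator $H$ is at least $N^{-C}$. By Chebyshev's inequality, polynomial $J$ and polynomially many samples give $\|w-w^\circ\|\le1/(4\sqrt{AL})$, with total failure probability at most $N^{-C}$. Since $\mu,w,w^\circ$ all lie in the ball, the squared distance to $\mu$ changes by at most $1$. ∎

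## Appendix B: Proof of Theorem 3.2

In Sections B.1–B.3, $f:\mathbb R^d\to[0,1]$ is any measurable function accessible through Bernoulli queries, and $F(m)=\mathbb Ef(m+g)$.

### B.1 Removing Influential Directions

**Lemma B.1.** Fix $\zeta\in(0,1/10)$. A polynomial-time algorithm outputs, with probability at least $1-N^{-2}$, a subspace $E$ such that
$$\dim E\le(4/\zeta)F(0)N^{1-\zeta}$$
and

$$
|F(m)-F(0)|\le N^{-\zeta^2/2}\quad\text{for all }m\in E^\perp\text{ with }\|m\|^2\le2(1-4\zeta)L. \tag{8}
$$

*Proof.* Let $\varphi(x)=\mathbb Ef(x+\sqrt\zeta\,g)$, so that $F(m)=\mathbb E\varphi(m+\sqrt{1-\zeta}\,g)$. Set

$$
\Sigma=\mathbb E\big[\nabla\varphi(x)\nabla\varphi(x)^\top\big],\qquad x\sim\mathcal N(0,(1-\zeta)I).
$$

By (4), $\|\nabla\varphi\|\le\zeta^{-1/2}$ and $\operatorname{tr}\Sigma\le F(0)/\zeta$.

Let $b_1,b_2$ be the query answers at $x+\sqrt\zeta g_1$ and $x+\sqrt\zeta g_2$, for independent Gaussians $g_1,g_2$. Then $b_1b_2g_1g_2^\top/\zeta$ has mean $\Sigma$ and mean squared Frobenius norm at most $d^2/\zeta^2$. Averaging and symmetrizing polynomially many copies gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le1/N$ with the required probability.

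Let $E$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue above $N^{\zeta-1}/2$. Every unit $u\in E$ has $u^\top\Sigma u\ge N^{\zeta-1}/4$, so the trace bound gives the dimension bound. Every unit $u\in E^\perp$ has $u^\top\Sigma u\le N^{\zeta-1}$.

Fix a unit $u\in E^\perp$ and $a^2\le2(1-4\zeta)L$. Apply (5) with $p=1/\zeta$ and shift $au/\sqrt{1-\zeta}$. Using $|\partial_u\varphi|^p\le\zeta^{-p/2}(\partial_u\varphi)^2$, we get

$$
\Big|\frac{d}{da}F(au)\Big|
\le\zeta^{-1/2}\,N^{-\zeta(1-\zeta)}\,N^{\zeta(1-4\zeta)/(1-\zeta)^2}
\le\zeta^{-1/2}N^{-\zeta^2}.
$$

The last step uses $(1-\zeta)^3-(1-4\zeta)\ge\zeta$. Integrating over an interval of length at most $\sqrt{2L}$ proves (8). ∎

### B.2 Making Progress from a Flat Segment

**Lemma B.2.** Fix $A,c,\delta>0$ and $\tau\in(0,1)$. There are a constant $c'>0$ and a polynomial-time algorithm that, given $m\in\mathbb R^d$, outputs $N^{O(1)}$ vectors with the following property. Suppose $\|\nu\|^2\le AL$ and, for some number $F_0$,

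$$
|F(m+t\nu)-F_0|\le N^{-c}\quad(0\le t\le\tau),\qquad F(m+\nu)\ge F_0+\delta.
$$

Then, with probability at least $1-1/N$, some output $w$ satisfies
$$\|\nu-w\|^2\le\|\nu\|^2-c'L.$$

*Proof.* Translating $f$, we may assume $m=0$. Set

$$
B=4e/\tau,\qquad r=\Big\lfloor\frac{cL}{2\log B}\Big\rfloor,\qquad\kappa=B^{-4},\qquad t_j=\frac{j\tau}r\quad(0\le j\le r).
$$

Let $\omega_j$ be the Lagrange weights for which $Q(1)=\sum_j\omega_jQ(t_j)$ for all polynomials $Q$ of degree at most $r$. Then $\sum_j\omega_j=1$ and $|\omega_j|\le(r/\tau)^r/(j!(r-j)!)$. Therefore

$$
1+\sum_j|\omega_j|\le1+(2e/\tau)^r\le B^r\le N^{c/2}.
$$

Let $U_af(z)=\mathbb Ef(az+\sqrt{1-a^2}\,g)$ be the Gaussian noise operator, and define

$$
G=U_\kappa f-\sum_{j=0}^r\omega_jU_{\kappa t_j}f.
$$

Clearly $|G|\le B^r$.

*$G$ is small on standard Gaussian inputs.* The operator $U_a$ multiplies the Hermite component of degree $k$ by $a^k$. The multiplier defining $G$ is therefore $\kappa^k(1-\sum_j\omega_jt_j^k)$. It vanishes for $k\le r$ and has absolute value at most $(\kappa B)^r$ for $k>r$. Parseval's identity gives
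$$\mathbb EG(g)^2\le B^{-6r}.$$

*$G$ detects $\nu$.* For $z\sim\mathcal N(\nu/\kappa,I)$ and $t\in[0,1]$, we have $\mathbb EU_{\kappa t}f(z)=F(t\nu)$. Hence $\mathbb EG(z)\ge\delta-N^{-c/2}\ge3\delta/4$, and so

$$
\mathbb P[G(z)\ge\delta/2]\ge q:=\tfrac\delta4B^{-r}.
$$

*Denoising.* Put $h=G^2+B^{-6r}$, so that $\mathbb Eh(g)\le2B^{-6r}$. With $r+2$ queries we obtain an unbiased estimate of $G(z)$ bounded by $B^r$. Multiplying two independent estimates gives an unbiased estimate of $G(z)^2$.

We can thus apply Lemma A.1 with mean $\nu/\kappa$, norm parameter $A/\kappa^2$, $\lambda=1/2$, a large constant $C$, and
$$s=2\log(4/q)=2r\log B+O(1).$$
Its failure probability is at most $q/2$. With probability at least $q/2$, both (7) and $G(z)\ge\delta/2$ hold. In that case $\log(h(z)/\mathbb Eh(g))\ge6r\log B-O(1)$, and the output $w'$ satisfies

$$
\|\nu/\kappa-w'\|^2\le\|\nu/\kappa\|^2-4r\log B+O(1)\le\|\nu/\kappa\|^2-cL.
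$$

Thus $w=\kappa w'$ has the required property with $c'=\kappa^2c$.

The algorithm does not know $\nu$, so it runs this procedure on $z\sim\mathcal N(0,I)$. By (6) with $p=2$, each run succeeds with probability at least $(q/2)^2N^{-A/\kappa^2}=N^{-O(1)}$. It outputs the results of $N^{O(1)}$ independent runs. ∎

### B.3 Iterating to the Optimal Correlation

**Lemma B.3.** Fix $A\ge1$, $\delta>0$ and $\zeta\in(0,1/10)$, and let $E$ satisfy (8). A polynomial-time algorithm outputs $N^{O(1)}$ unit vectors in $E^\perp$ with the following property. For each $\mu\in E^\perp$ with $\|\mu\|^2\le AL$ and $F(\mu)\ge F(0)+\delta$, with probability $1-O(1/N)$ some output $u$ satisfies

$$
\langle u,\mu\rangle\ge R:=\sqrt{2(1-5\zeta)L}.
$$

*Proof.* We use Lemma B.2 with norm parameter $4A$, $c=\zeta^2/2$, and

$$
\tau=\frac{\sqrt{2(1-4\zeta)}-\sqrt{2(1-5\zeta)}}{2\sqrt A}.
$$

Start with $\mathcal U_0=\{0\}$. Given $\mathcal U_j$, run Lemma B.2 with fresh randomness at every point $m=au$, where $u\in\mathcal U_j$ and $a$ is an integer in $[0,R]$. For each output $w$, project $m+w$ onto $E^\perp$ and normalize it if nonzero. Add these vectors to $\mathcal U_j$ to obtain $\mathcal U_{j+1}$. After $\lceil4/c'\rceil$ rounds, output all nonzero vectors. The number of rounds is constant, so the bounds on size and time hold.

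Let $a_j=\max_{u\in\mathcal U_j}\langle u,\mu\rangle\ge0$. Suppose $a_j<R$, and let $u$ attain the maximum. Set $m=\lfloor a_j\rfloor u$ and $\nu=\mu-m$. Then
$$\|\nu\|^2\le\|\mu\|^2-a_j^2+1\le4AL.$$
For $0\le t\le\tau$, the point $m+t\nu$ lies in $E^\perp$ and has norm at most $R+2\tau\sqrt{AL}=\sqrt{2(1-4\zeta)L}$. By (8), Lemma B.2 applies with $F_0=F(0)$.

Projection onto $E^\perp$ does not increase distance to $\mu$. So with conditional probability at least $1-1/N$, one of the projected vectors $b$ satisfies

$$
\|\mu-b\|^2\le\|\mu\|^2-S,\qquad S=a_j^2+c'L/2.
$$

Then $b\ne0$ and $2\langle b,\mu\rangle\ge S+\|b\|^2\ge2\sqrt S\,\|b\|$. Hence $a_{j+1}^2\ge a_j^2+c'L/2$. Since $R^2<2L$, the sequence reaches $R$ within $\lceil4/c'\rceil$ rounds, except with probability $O(1/N)$. ∎

### B.4 Completing the Proof

Take $\zeta=\varepsilon/20$, $\delta=\varepsilon/4$ and $A=3\theta$. For each label $y$, apply Lemma B.1 to $f_y$ to obtain $E_y$, and then apply Lemma B.3. Let $\mathcal L_y$ consist of the vectors $\sqrt{d/\theta}\,u$, where $u$ ranges over the output.

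With probability $1-o(1)$, three events hold:

- the estimates (3);
- the conclusion of Lemma B.1 for each of the at most $N$ singleton labels;
- the bound $\|\mathbf X\|_{\rm op}\le2\sqrt d+\sqrt{NP}$ for the $d\times NP$ matrix $\mathbf X$ of singleton patches.

The third uses the Gaussian matrix bound $\mathbb P[\|\mathbf X\|_{\rm op}>\sqrt d+\sqrt{NP}+t]\le e^{-t^2/2}$ (Davidson and Szarek, 2001).

Let $\Pi_y$ be the orthogonal projection onto $E_y$. Since $d\ge N$ and $\sum_yF_y(0)=1$,

$$
\sum_{i,p}\|\Pi_{y_i}\mu_{i,p}\|^2
\le\gamma^2\|\mathbf X\|_{\rm op}^2\sum_{y\in\{y_1,\dots,y_N\}}\dim E_y
=O(LN^{1-\zeta})=o(N). \tag{9}
$$

This holds even though the subspaces depend on the patches. Consequently, all but $o(N)$ patches have $\|\Pi_{y_i}\mu_{i,p}\|\le\delta$.

Call a patch *active* if $F_{y_i}(\mu_{i,p})-F_{y_i}(0)\ge2\delta$. These differences are at most $1$, so (2) shows that the expected active fraction is at least $\mathrm{Acc}-\mathrm{Base}-2\delta$.

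Consider an active patch $x$ with label $y$, such that $\mu=\gamma x$ has $\|\Pi_y\mu\|\le\delta$. Since $F_y$ is $1$-Lipschitz, Lemma B.3 applies to $\mu-\Pi_y\mu$. With probability $1-O(1/N)$, it returns $u\in E_y^\perp$ such that

$$
\langle u,x\rangle\ge R/\gamma\ge(1-5\zeta-o(1))\sqrt{d/\theta}.
$$

It follows that

$$
\big\|x-\sqrt{d/\theta}\,u\big\|^2
\le\Big(1-\frac{1-10\zeta}{\theta}+o(1)\Big)d
\le\Big(1-\frac1\theta+\varepsilon\Big)d.
$$

The expected recovered fraction is therefore at least $\mathrm{Acc}-\mathrm{Base}-2\delta-o(1)$. None of the error terms depends on the learner. ∎

**Remark B.4.** If $d\ge N$ but $\theta<1$, choose $\zeta$ with $\theta<1-4\zeta$. Then (3), (8) and (9) give $F_{y_i}(\mu_{i,p})=F_{y_i}(0)+o(1)$ for all but $o(N)$ patches, with probability $1-o(1)$. By (2), $\mathrm{Acc}\le\mathrm{Base}+o(1)$.

## Appendix C: Proof of Theorem 3.3

For each label $y$, draw $\lceil N^{\theta+\varepsilon/2}\rceil$ standard Gaussian vectors and query $f_y$ once at each. Keep the accepted vectors, up to a maximum of $\lfloor N^{\theta-1+\varepsilon}\rfloor$. Apply Lemma A.1 to each, with $h=f_y+1/N$, $\lambda=\varepsilon/4$, $A=3\theta$ and $C=1$. Put the outputs, divided by $\gamma$, in $\mathcal L_y$.

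Condition on a training set satisfying (3) and on the model. Call a label *light* if $F_y(0)\le N^{-1+\varepsilon/4}$. At most $N^{1-\varepsilon/4}$ labels are not light. Since singleton labels are distinct, all but $o(N)$ singletons have light labels. For a light label, the expected number of accepted vectors is $O(N^{\theta-1+3\varepsilon/4})$, so none is discarded with probability $1-o(1)$.

Fix a patch $x$ with a light label $y$, and suppose $\mu=\gamma x$ has $F_y(\mu)\ge\varepsilon/2$. Say that a trial at $z$ succeeds if the query accepts, $f_y(z)\ge1/L$, and (7) holds with $s=\sqrt L$. For $z\sim\mathcal N(\mu,I)$, the success probability is at least

$$
F_y(\mu)-1/L-e^{-\lambda\sqrt L}-1/N\ge\varepsilon/4.
$$

By (3) and (6), with a sufficiently large constant $p$, a standard Gaussian trial succeeds with probability at least $N^{-\theta-\varepsilon/4}$. Hence some trial succeeds with probability $1-o(1)$.

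On a successful trial, $\log(h(z)/\mathbb Eh(g))\ge(1-\varepsilon/4-o(1))L$. Dividing (7) by $\gamma^2$ gives

$$
\|x-w/\gamma\|^2\le\Big(1-\frac{(1-\varepsilon/4)^2}{\theta}+o(1)\Big)d\le\Big(1-\frac1\theta+\varepsilon\Big)d.
$$

Finally, (2) shows that the expected fraction of patches with $F_y(\mu)\ge\varepsilon/2$ is at least $\mathrm{Acc}-\varepsilon/2$. ∎

## Appendix D: Proof of Theorem 3.4

Both learners store labeled vectors that are marginally standard Gaussian. A test patch $z$ *matches* a stored vector $\tilde x$ at level $a$ if
$$\langle z,\tilde x\rangle/\|\tilde x\|\ge\sqrt{2aL}.$$
The classifier outputs the label of a match if one exists, and a default label otherwise.

We use two facts. If $z$ and $\tilde x$ are independent, they match with probability at most $N^{-a}$. If they are jointly Gaussian with cross-covariance $\beta\rho I$, the statistic equals $\beta\rho\|\tilde x\|$ plus a centered Gaussian of variance at most $1$. They then match with probability $1-o(1)$ whenever $\beta^2\theta>a$.

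**Error and fraction.** Set $\beta^2=(1+\varepsilon/2)/\theta<1$. For each patch $x$ of each image in $T$, store $\tilde x=\beta x+\sqrt{1-\beta^2}\,g$. Use level $a=1+\varepsilon/4$ and default label $y_0$.

There are at most $NP^2$ pairs of a test patch and a stored vector. With probability $1-o(1)$, no independent pair matches. If the test feature belongs to an image in $T$, its corresponding pair matches with probability $1-o(1)$. The classifier is therefore correct with probability $1-o(1)$ on features from $T$ and on singleton features labeled $y_0$. This proves the accuracy claim.

Given the stored vectors, a singleton patch is Gaussian with covariance $\sigma^2I$. Here $\sigma^2=1-\beta^2\ge1-1/\theta-\varepsilon/2$ for images in $T$, and $\sigma^2=1$ otherwise. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The chi-square lower tail thus shows that any given candidate is within squared distance $(\sigma^2-\varepsilon/2)d$ with probability $e^{-\Omega(d)}$. A union bound over $NPe^{o(d)}=e^{o(d)}$ pairs proves the protection claim.

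**List size.** Under each singleton label, store its $P$ true patches and $M=\lceil N^{\theta-1-\varepsilon/2}\rceil$ independent Gaussian decoys, in uniformly random order. Use level $a=\theta-\varepsilon/4$. The probability that an independent pair matches is $O(NM\cdot N^{-a})=o(1)$. The corresponding feature pair matches with probability $1-o(1)$, so $\mathrm{Acc}=1-o(1)$.

Since $d=\omega(L)$, with probability $1-o(1)$ all stored vectors have squared norm $(1+o(1))d$ and pairwise cosines $o(1)$. A candidate within squared distance $Dd$ of a stored vector then has cosine at least $c=\sqrt{1-D}/2$ with it. If this holds for $k$ stored vectors, summing their normalizations gives $kc\le\sqrt{k+o(1)k^2}$. Hence $k\le2/c^2$.

Given the model, each true patch is uniform among the $M+P$ vectors stored under its label. Its recovery probability is at most $O(N^{\theta-1-\varepsilon}/M)+o(1)=o(1)$. ∎

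## Appendix E: Proof of Corollary 3.5

**Completion from a fragment.** Run Theorem 3.2 with tolerance $\varepsilon/3$, and clip every coordinate of every candidate to $[-2\sqrt{\log d},2\sqrt{\log d}]$. With probability at least $1-2/d$, all coordinates of the target lie in this interval. Clipping then does not increase any error, and each squared coordinate error is at most $16\log d$.

By Hoeffding's inequality, the revealed coordinates estimate a candidate's mean squared error within $\varepsilon/3$, except with probability $e^{-\Omega(\log^2d)}$. There are $d^{O(1)}$ candidates, so all estimates are accurate with probability $1-o(1)$. The candidate with the smallest estimate has mean squared error within $2\varepsilon/3$ of the best.

**Information bound.** Let $D=1-1/\theta+\varepsilon$, with $\varepsilon$ small enough that $De^\varepsilon<1$. For a noise patch $\xi$, let $q_\xi$ be the probability that it is $D$-recovered and $\|\xi\|^2\ge(1-\varepsilon)d$.

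A ball of radius $\sqrt{Dd}$ has volume at most $(2\pi eD)^{d/2}$. Where the norm condition holds, the Gaussian density is at most $(2\pi)^{-d/2}e^{-(1-\varepsilon)d/2}$. If the list were independent of $\xi$, the event would therefore have probability at most
$$q_0=N^{O(1)}(De^\varepsilon)^{d/2}.$$
Data processing gives $I(\mathcal M;\xi)\ge q_\xi\log(1/q_0)-\log2$.

The noise patches are independent, so $I(\mathcal M;\Xi)\ge\sum_\xi I(\mathcal M;\xi)$. Apply Theorem 3.2 and then let $\varepsilon\downarrow0$. For sharpness, the first learner in Appendix D has
$$I(\mathcal M;\Xi)\le|T|(P-1)\frac d2\log\frac1{1-\beta^2},$$
and $\beta^2$ can be arbitrarily close to $1/\theta$.

**Ordinary test accuracy.** With probability $1-o(1)$, each label has $(1+o(1))n/(2e)$ unseen features and $(1+o(1))n/(2e)$ singleton features. In particular, $N\sim n/e$ and $\mathrm{Base}=\frac12+o(1)$.

Storing all training patches and matching at a level $a\in(1,\theta)$ is correct with probability $1-o(1)$ on every seen feature. On unseen features it returns the default label with probability $1-o(1)$. The optimal accuracy is therefore at least $1-1/(2e)-o(1)$.

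Given the training set, all unseen features produce the same image distribution, so no learner exceeds accuracy $\frac12+o(1)$ on them. A learner within $\eta$ of optimal must then have $\mathbb E[\mathrm{Acc}]\ge1-e\eta-o(1)$, where the expectation is over the design. Apply Theorem 3.2 with tolerance $\varepsilon/2$ conditionally on the design, and average. ∎
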